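\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{assumption}{\bf Assumption}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}
\newcommand{\mbf}{\mathbf}
\newcommand{\tr}{^{\intercal}}
\newcommand{\gm}{\mathbf g_{\min}}
\newcommand{\Ran}{\operatorname{Range}}

\title{\LARGE\bf Closeness of regularized data-driven control\\ at finite weights and finite precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Encrypted data-driven control replaces the behavioral LQR problem by a least-squares problem with a regularization weight $\lambda_g$ and a penalty weight $\lambda$. Alexandru, Tsiamis and Pappas proved that its solution tends to the minimum norm behavioral solution as $(\lambda_g,\lambda)\to(0,\infty)$, a limit in which encrypted arithmetic loses precision. We obtain closeness without this limit. We consider exact data and no inequality constraints, and assume known bounds on the data richness, the optimal cost and the norm of the solution. For any nominal weights, we give an explicit linear combination of solutions, none computed with a smaller $\lambda_g$ or a larger $\lambda$. If each solution has error at most $\delta$, the combination has error $O(\delta^\theta)$, where $\theta=\frac2\pi\arcsin\kappa^{-1/2}$ and $\kappa=1+O(\lambda_g+1/\lambda)$ is explicit. Over systems of unrestricted order, this exponent is the best possible function of $\kappa$ for procedures that see only such solutions. These procedures can guarantee error $O(\delta)$ if and only if $\lambda_g+1/\lambda=O(\log^{-2}(1/\delta))$, whereas the regularized solution itself needs $\lambda_g+1/\lambda=O(\delta)$.
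\end{abstract}

\section{Introduction}

A client who outsources the control of an unknown system can protect its measurements by homomorphic encryption. The server then has a fixed number of bits of precision and a small budget of sequential multiplications, although it can run many independent computations side by side~\cite{ckks}. Alexandru, Tsiamis and Pappas~\cite{atp} designed a data-driven controller for this setting. They moved the constraints of the behavioral LQR problem into the cost with a weight $\lambda$, and added a two-norm regularizer with a weight $\lambda_g$. Their closeness theorem~\cite[Thm.~1]{atp} says that the resulting solution converges to the minimum norm solution of the original problem when $(\lambda_g,\lambda)\to(0,\infty)$.

The same paper explains why this limit cannot be approached freely. The Schur complements that are inverted online scale with $\lambda_g$, so a small weight cancels significant bits~\cite[Lemma~1]{atp}. We therefore ask how well the original solution can be recovered from solutions of the approximate problem, when the weights must stay away from the limit and every solution is inexact.

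\subsection{Related work}

The behavioral problem rests on the fundamental lemma~\cite{willems} and was formulated in~\cite{deepc}. Besides~\cite{atp}, several works compare it with its relaxations. Berberich et al.~\cite{berberich} prove continuity of the optimal input in the noise level, with weights that scale as powers of that level. Sasfi et al.~\cite{sasfi} bound the distance to the penalized model-based solution by a noise term plus a bias of first order in $\lambda_g$. Zhang et al.~\cite{zhang} bound the constraint residual by $O(\lambda^{-1/2})$ and identify the limit $\lambda\to\infty$ at fixed $\lambda_g$, which is still regularized. The works~\cite{berberich,zhang} allow inequality constraints, which we do not. In all of these results, the bias is removed only by sending weights to a limit.

Combining Tikhonov solutions to cancel their bias is an established idea for one parameter~\cite{brezinski,hamarik}. A penalized solution can also be corrected iteratively~\cite{vanloan,rockafellar}, and order-optimal iterations for affinely constrained problems are known~\cite{salim}. Iterations feed each result into the next computation, which costs depth or communication under encryption. We use only independent solutions of the unmodified approximate problem.

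Our proofs draw on three further sources. Conditions for a saddle point matrix to have real spectrum appear in~\cite{benzi,liesen}; the curve of weights below is chosen to meet the boundary case of such a condition. That analytic continuation from inexact values obeys a power law, with a harmonic measure as exponent, is classical; see~\cite{trefethen,demanet}. Our coefficients come from the residue method for windowed sampling series~\cite{stenger}. The new steps are a reduction of the singular two-weight problem to one variable with dimension-free bounds, and control problems which show that leaving our curve cannot improve the exponent as a function of $\kappa$.

\subsection{Contributions}

For the problem of~\cite{atp}, with the constants of Assumption~\ref{as:main} known, we do the following.
\begin{itemize}
\item Prove closeness at arbitrary fixed nominal weights. A linear combination of $O(\log(1/\delta)\log\log(1/\delta))$ solutions of precision $\delta$ has error $O(\delta^{\theta})$. The same theorem contains~\cite[Thm.~1]{atp}, with a rate (Theorem~\ref{thm:upper}).
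\item Show that the exponent is optimal as a function of $\kappa$, over systems of unrestricted order. The lower bound covers nonlinear procedures that see the inexact solutions at all admissible weights, but have no other access to the offline data (Theorem~\ref{thm:lower}).
\item Determine the order of the weights at which these procedures reach the working precision (Corollary~\ref{cor:threshold}).
\item Recover the minimum norm solution of a fixed problem to $O(\varepsilon\log^2(1/\varepsilon))$ from data perturbed by $\varepsilon$, with $\lambda=1/\lambda_g=\log^2(1/\varepsilon)$ (Corollary~\ref{cor:noise}).
\end{itemize}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\mbf x\|_{\mbf P}^2=\mbf x\tr\mbf P\mbf x$. Logarithms are natural. The letter $C$ stands for an absolute constant that may change between lines.

\section{Problem formulation}\label{sec:problem}

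Consider an unknown system of order $n$,
\begin{equation}\label{eq:system}
\mbf x_{t+1}=\mbf A\mbf x_t+\mbf B\mbf u_t,\qquad \mbf y_t=\mbf C\mbf x_t .
\end{equation}
An offline trajectory is arranged in block-Hankel matrices of depth $M+N$. Their first $M$ block rows are $\mbf U^p,\mbf Y^p$ and their last $N$ block rows are $\mbf U^f,\mbf Y^f$. An input is persistently exciting of a given order if its block-Hankel matrix of that depth has full row rank. If~\eqref{eq:system} is controllable and the input is persistently exciting of order $M+N+n$, then the columns of the stacked Hankel matrices span exactly the trajectories of length $M+N$~\cite{willems}.

Let $\bar{\mbf u},\bar{\mbf y}$ collect the last $M$ online samples, and let $\mbf r$ be the reference. Let $\mbf Q,\mbf R$ be block diagonal with blocks $\bar{\mbf Q},\bar{\mbf R}\succeq0$. Define
\[
\mbf F:=\begin{bmatrix}\mbf Q^{1/2}\mbf Y^f\\ \mbf R^{1/2}\mbf U^f\end{bmatrix},\quad
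\mbf f:=\begin{bmatrix}\mbf Q^{1/2}\mbf r\\ \mbf 0\end{bmatrix},\quad
\mbf D:=\begin{bmatrix}\mbf U^p\\ \mbf Y^p\end{bmatrix},\quad
\mbf d:=\begin{bmatrix}\bar{\mbf u}\\ \bar{\mbf y}\end{bmatrix}.
\]

\noindent\textbf{Control requirements. }
The target is the minimum norm solution $\gm$ of the original behavioral problem
\begin{equation}\label{eq:original}
\min_{\mbf g}\ \|\mbf F\mbf g-\mbf f\|^2\quad\text{s.t.}\quad\mbf D\mbf g=\mbf d .
\end{equation}
With persistently exciting data and $M\ge n$, the vector $\mbf U^f\gm$ is the optimal LQR input~\cite{deepc}. The server solves the approximate problem
\begin{equation}\label{eq:approx}
\min_{\mbf g}\ \|\mbf F\mbf g-\mbf f\|^2+\lambda_u'\|\mbf U^p\mbf g-\bar{\mbf u}\|^2+\lambda_y'\|\mbf Y^p\mbf g-\bar{\mbf y}\|^2+\lambda_g'\|\mbf g\|^2 .
\end{equation}

\noindent\textbf{Precision requirements. }
Nominal weights $\lambda_g,\lambda>0$ are given, and $\mbf g^*$ denotes the solution of~\eqref{eq:approx} for $\lambda_g'=\lambda_g$ and $\lambda_u'=\lambda_y'=\lambda$. We call weights \emph{admissible} if
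\[
\lambda_g'\ge\lambda_g,\qquad 0<\lambda_u',\lambda_y'\le\lambda .
\]
The nominal bound $1+(\|\mbf F\|^2+\lambda\|\mbf D\|^2)/\lambda_g$ on the condition number of the Hessian then remains valid. For admissible weights, the server returns a vector within distance $\delta$ of the solution. The error is otherwise arbitrary.

\noindent\textbf{Efficiency requirements. }
The weights should be fixed beforehand, so that all instances of~\eqref{eq:approx} can be solved in parallel. The results should be combined linearly, with coefficients that are also fixed beforehand.

\section{Encryption-aware extrapolation}

Let $\mathcal X:=\Ran[\mbf F\tr\ \ \mbf D\tr]$.

\begin{assumption}[Feasibility and known bounds]\label{as:main}
We have $\mbf d\in\Ran\mbf D$, and the positive constants $q,\sigma,\rho,\Gamma$ satisfy:
\begin{itemize}
\item[a)] $\|\mbf F\mbf g\|^2+q\|\mbf D\mbf g\|^2\ge\sigma^2\|\mbf g\|^2$ for all $\mbf g\in\mathcal X$;
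\item[b)] for each $\mbf e\in\Ran\mbf D$, some $\mbf g$ has $\mbf D\mbf g=\mbf e$ and $\|\mbf F\mbf g\|^2\le\rho\|\mbf e\|^2$;
\item[c)] $\|\gm\|\le\Gamma$ and $\|\mbf F\gm-\mbf f\|\le\sigma\Gamma$.
\end{itemize}
\end{assumption}

Here $\sigma$ is a lower bound on the smallest nonzero singular value of a weighted Hankel matrix, and $\rho$ bounds the optimal regulation cost. Such constants exist for every feasible problem and every $q>0$. In this section we take $q<\lambda$, which is always possible.

\subsection{Extrapolated solution}

Define
\begin{equation}\label{eq:kappa}
\kappa:=\Big(1+\frac{\lambda_g}{\sigma^2}\Big)\frac{\lambda+\rho}{\lambda-q},\qquad
\theta=\theta(\kappa):=\frac2\pi\arcsin\frac1{\sqrt\kappa},
\end{equation}
and put $a:=\lambda_g/\sigma^2$ and $\gamma:=(\lambda-q)/(1+a)$. For $\tau\ge1$, let $\mbf g(\tau)$ solve~\eqref{eq:approx} with the admissible weights
\begin{equation}\label{eq:curve}
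\lambda_g'=\tau\lambda_g,\qquad\lambda_u'=\lambda_y'=\lambda-\gamma+\gamma/\tau .
\end{equation}
In particular $\mbf g(1)=\mbf g^*$.

Choose a design parameter $L\ge1$. Set $\eta:=2L/\pi$, $\psi:=\arccos\kappa^{-1/2}$ and $k:=\lfloor4\pi^{-2}L\log(4L)\rfloor$. For $j\in\mathbb Z$, let
\begin{gather}
\zeta_j:=\frac{j\pi}{\eta},\qquad s_j:=\kappa\cosh^2\zeta_j,\qquad\tau_j:=\frac{s_j-1}{\kappa-1}\ge1,\notag\\
\beta_j:=(-1)^j\,\frac{\sin\psi\,\sinh(\eta\psi)}{\eta}\;
\frac{\cosh\zeta_j}{\cosh^2\zeta_j-\cos^2\psi}\;e^{\cos(\psi/2)-\cosh(\zeta_j/2)} .\label{eq:beta}
\end{gather}
Given vectors $\tilde{\mbf g}_j$ with $\|\tilde{\mbf g}_j-\mbf g(\tau_j)\|\le\delta$, the \emph{extrapolated solution} is
\begin{equation}\label{eq:ghat}
\hat{\mbf g}:=(1+a)\beta_0\,\tilde{\mbf g}_0+2\sum_{j=1}^k(1+a\tau_j)\beta_j\,\tilde{\mbf g}_j .
\end{equation}
Its weights and coefficients depend only on $\lambda_g,\lambda,q,\sigma,\rho$ and $L$.

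\subsection{Closeness between extrapolated and original solutions}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{as:main} hold, and let $\lambda_g>0$ and $\lambda>q$. Then:
\begin{itemize}
\item[a)] $\|\mbf g^*-\gm\|\le2(\kappa-1)\Gamma$.
\item[b)] For all $L\ge1$ and $\delta\ge0$,
\begin{equation}\label{eq:main}
\|\hat{\mbf g}-\gm\|\le C\kappa\big(\Gamma e^{-\theta L}+\delta e^{(1-\theta)L}\big).
\end{equation}
In particular, if $0<\delta\le\Gamma/e$ and $L=\log(\Gamma/\delta)$, then
\begin{equation}\label{eq:holder}
\|\hat{\mbf g}-\gm\|\le C\kappa\,\Gamma^{1-\theta}\delta^{\theta}.
\end{equation}
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. For fixed $q,\sigma,\rho$, we have $\kappa-1=O(\lambda_g+1/\lambda)$ as $(\lambda_g,\lambda)\to(0,\infty)$, so part a) implies~\cite[Thm.~1]{atp}. Part b) is the main result. With exact arithmetic it gives $\hat{\mbf g}\to\gm$ as $L\to\infty$, while the nominal weights stay fixed. With inexact arithmetic, asymptotically a fraction $\theta$ of the correct bits survives. This fraction is one half for $\kappa=2$ and one third for $\kappa=4$.

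\section{Precision discussion}

Formula~\eqref{eq:ghat} is linear and samples one curve of weights. The next theorem limits every procedure, including one that receives the solutions at all admissible weights.

\begin{theorem}\label{thm:lower}
Let $\lambda_g,\lambda,q,\sigma,\rho>0$, let $0<\delta\le\Gamma$, and let $1<\kappa_0\le(1+\lambda_g/\sigma^2)(1+\rho/\lambda)$. Put
\[
\Delta:=\frac{\Gamma^{1-\theta(\kappa_0)}\,\delta^{\theta(\kappa_0)}}{15\sqrt{\kappa_0}} .
\]
There are two problems with the same dimensions and the same $\bar{\mbf Q}\succ0$, $\bar{\mbf R}\succ0$, $\mbf r$ and $\mbf d$, such that:
\begin{itemize}
\item[a)] Each satisfies Assumption~\ref{as:main} with $q,\sigma,\rho,\Gamma$. Each comes from one exact trajectory of a stable minimal system, with $M\ge n$ and an input that is persistently exciting of order $M+N+n$.
\item[b)] For all admissible weights, their solutions of~\eqref{eq:approx} are at most $2\delta$ apart.
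\item[c)] Their minimum norm solutions are at least $2\Delta$ apart. Their first optimal inputs are at least $2\sigma\Delta$ apart in the norm $\|\cdot\|_{\bar{\mbf R}}$.
\end{itemize}
There is also a problem as in a) for which $\|\mbf g^*-\gm\|\ge\frac{\kappa_0-1}{3(\kappa_0+1)}\Gamma$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. By b), the midpoint of the two solutions is a valid answer of the server for both problems. A procedure that sees the offline data only through these answers therefore has error at least $\Delta$ on one of the two.

To compare with Theorem~\ref{thm:upper}, note that the largest permitted $\kappa_0$ equals $(1-q/\lambda)\kappa$. Keep $\lambda_g,\lambda,\sigma,\delta,\Gamma$ fixed and let $q\to0$, adjusting $\rho$ so that $\kappa$ stays fixed. Then $\kappa_0\to\kappa$. Consequently, for $\delta\le\Gamma/e$, the best error that can be guaranteed for all $(q,\sigma,\rho)$ with a given $\kappa$ lies between
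\[
\frac{1}{15\sqrt\kappa}\,\Gamma^{1-\theta}\delta^\theta\qquad\text{and}\qquad C\kappa\,\Gamma^{1-\theta}\delta^\theta .
\]
For one fixed $q$, the exponents $\theta(\kappa)$ and $\theta((1-q/\lambda)\kappa)$ differ. This gap does not affect the following threshold.

\begin{corollary}\label{cor:threshold}
Fix $q,\sigma,\rho,\Gamma$, and let $\delta\to0$ with nominal weights that depend on $\delta$. Measure errors in the worst case over all problems satisfying Assumption~\ref{as:main} with these constants.
\begin{itemize}
\item[a)] Some procedure that sees the offline data only through the server's answers has error $O(\delta)$ if and only if $\lambda_g+1/\lambda=O(\log^{-2}(1/\delta))$.
\item[b)] The solution $\mbf g^*$ has error $O(\delta)$ if and only if $\lambda_g+1/\lambda=O(\delta)$.
\end{itemize}
\end{corollary}

\begin{proof}
With $L=\log(\Gamma/\delta)$, we have
\[
\Gamma^{1-\theta}\delta^\theta=\delta\exp\big(\tfrac2\pi L\arctan\sqrt{\kappa-1}\big).
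\]
Both sufficiency claims thus follow from Theorem~\ref{thm:upper}. For necessity, apply Theorem~\ref{thm:lower} with $\kappa_0=\min\{2,(1+\lambda_g/\sigma^2)(1+\rho/\lambda)\}$. It forces $\kappa_0-1=O(L^{-2})$ in a) and $\kappa_0-1=O(\delta)$ in b). Finally, $\kappa_0-1\ge\min\{1,\lambda_g/\sigma^2+\rho/\lambda\}$.
\end{proof}

\begin{remark}
The order of the systems in Theorem~\ref{thm:lower} depends on the parameters, including $\delta$. The theorem does not restrict methods that compute residuals from the data or modify the right-hand side of the normal equations, such as~\cite{vanloan,rockafellar,salim}.
\end{remark}

\section{Extensions}

\subsection{Noisy data}

Noise usually changes the rank of the Hankel matrices. It can nevertheless be absorbed into $\delta$, because only the exact data need to satisfy Assumption~\ref{as:main}.

\begin{corollary}\label{cor:noise}
Fix a problem satisfying Assumption~\ref{as:main}. Suppose the vectors $\tilde{\mbf g}_j$ solve~\eqref{eq:approx} exactly, after $\mbf F,\mbf D,\mbf d$ have each been perturbed by at most $\varepsilon$ in norm. Take $L=\log(1/\varepsilon)$ and $\lambda=1/\lambda_g=L^2$. Then, uniformly over the perturbations,
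\[
\|\hat{\mbf g}-\gm\|=O\big(\varepsilon\log^2(1/\varepsilon)\big)\qquad\text{as }\varepsilon\to0 .
\]
\end{corollary}

The proof is in Appendix~\ref{app:noise}. For a single solution with $\lambda=1/\lambda_g$, the same estimates give $O(\lambda_g+\varepsilon/\lambda_g)$, a bound that is at best of order $\sqrt\varepsilon$.

\subsection{Unequal penalties and offline gains}

Theorem~\ref{thm:upper} uses no structure of $\mbf D$. Unequal nominal penalties $\lambda_u,\lambda_y$ are therefore covered by scaling the two blocks of $\mbf D$ and $\mbf d$ by $\sqrt{\lambda_u/\lambda}$ and $\sqrt{\lambda_y/\lambda}$, and imposing Assumption~\ref{as:main} on the scaled data.

Each $\mbf g(\tau_j)$ is linear in $(\mbf r,\bar{\mbf y},\bar{\mbf u})$. In the offline feedback scheme of~\cite{atp}, the combination~\eqref{eq:ghat} can thus be applied once to the three gain matrices, leaving the online circuit unchanged.

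\section{Conclusions and future work}

The minimum norm behavioral solution can be recovered from independent regularized solutions whose weights stay away from the singular limit. We determined the optimal worst-case fraction of precision that survives, as a function of $\kappa$. Weights of squared-logarithmic size suffice to reach the working precision. We have not optimized the constant $C$, and we have not tested the scheme in an encryption library. The exact exponent for fixed $q$ and the treatment of inequality constraints remain open.

\appendices

\section{Proof of closeness}\label{app:upper}

We first bound the multiplier of the original problem. We then express the solutions along the curve~\eqref{eq:curve} through one symmetric matrix. This leaves a scalar estimate, which we prove by residues.

\subsection{Original behavioral problem}

Both $\mbf F$ and $\mbf D$ vanish on $\mathcal X^\perp$. Hence $\gm$ and all solutions of~\eqref{eq:approx} lie in $\mathcal X$, and the vector in Assumption~\ref{as:main}~b) may be taken in $\mathcal X$. By first order optimality, some $\bm\mu\in\Ran\mbf D$ satisfies
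\begin{equation}\label{eq:kkt}
\mbf F\tr(\mbf F\gm-\mbf f)+\mbf D\tr\bm\mu=\mbf 0,\qquad\mbf D\gm=\mbf d .
\end{equation}
Choose $\mbf g$ with $\mbf D\mbf g=\bm\mu$ and $\|\mbf F\mbf g\|\le\sqrt\rho\|\bm\mu\|$. Then $\|\bm\mu\|^2=-(\mbf F\mbf g)\tr(\mbf F\gm-\mbf f)$, and so
\begin{equation}\label{eq:mu}
\|\bm\mu\|\le\sqrt\rho\,\sigma\Gamma .
\end{equation}

\subsection{Approximate problem}

For $s\ge1$ and $\omega\ge0$, define
\[
\varphi_s(\omega):=\frac{(s-1)(1+\omega)}{s+\omega}\in[0,s-1].
\]

\begin{lemma}\label{lem:rep}
Under the hypotheses of Theorem~\ref{thm:upper}, there are a symmetric matrix $\bm\Theta\succeq0$, a matrix $\mbf V$ with $\|\mbf V\|\le1$ and a vector $\bm\xi$ with $\|\bm\xi\|\le\Gamma$ such that, for all $\tau\ge1$ and $s=1+(\kappa-1)\tau$,
\begin{equation}\label{eq:rep}
(1+a\tau)\,\mbf g(\tau)=\gm+\mbf V\varphi_s(\bm\Theta)\bm\xi .
\end{equation}
\end{lemma}

\begin{proof}
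Put $b:=(\rho+q)/\gamma$, so that $\kappa=1+a+b$. Define $\mbf W:\mathcal X\to\Ran\mbf D$ and $\mbf E:\mathcal X\to\mathcal X$ by
\[
\mbf W:=\sqrt{\gamma/\lambda_g}\,\mbf D,\qquad
\mbf E:=\lambda_g^{-1/2}\big(\mbf F\tr\mbf F+q\mbf D\tr\mbf D-\sigma^2\mbf I\big)^{1/2}.
\]
The square root exists on $\mathcal X$ by Assumption~\ref{as:main}~a). The square block matrices below act on $\mathcal X\oplus\Ran\mbf D$.

\textbf{Step a). }Since $\lambda-\gamma=q+a\gamma$, we have
\[
\mbf K:=\begin{bmatrix}\lambda_g^{-1}\big(\mbf F\tr\mbf F+(\lambda-\gamma)\mbf D\tr\mbf D\big)&\mbf W\tr\\-\mbf W&\mbf 0\end{bmatrix}
=\begin{bmatrix}a^{-1}\mbf I+\mbf E^2+a\mbf W\tr\mbf W&\mbf W\tr\\-\mbf W&\mbf 0\end{bmatrix}.
\]
Set
\[
\mbf z_\tau:=\begin{bmatrix}\mbf g(\tau)\\ \tau^{-1}\sqrt{\gamma/\lambda_g}\,(\mbf D\mbf g(\tau)-\mbf d)\end{bmatrix},\qquad
\mbf z_0:=\begin{bmatrix}\gm\\ \bm\mu/\sqrt{\gamma\lambda_g}\end{bmatrix}.
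\]
The normal equations of~\eqref{eq:approx} at the weights~\eqref{eq:curve}, and then~\eqref{eq:kkt}, give
\[
(\mbf K+\tau\mbf I)\mbf z_\tau=\begin{bmatrix}\lambda_g^{-1}\big(\mbf F\tr\mbf f+(\lambda-\gamma)\mbf D\tr\mbf d\big)\\-\sqrt{\gamma/\lambda_g}\,\mbf d\end{bmatrix}=\mbf K\mbf z_0 .
\]
The symmetric part of $\mbf K$ is positive semidefinite, so $\mbf K+\tau\mbf I$ is invertible and
\begin{equation}\label{eq:res}
(1+a\tau)\mbf z_\tau-\mbf z_0=a\tau(\mbf K-a^{-1}\mbf I)(\mbf K+\tau\mbf I)^{-1}\mbf z_0 .
\end{equation}

\textbf{Step b). }Let $\mbf J:=\operatorname{diag}(\mbf I,-\mbf I)$ and
\[
\mbf Z:=\begin{bmatrix}\mbf E&\mbf 0\\ \sqrt a\,\mbf W&a^{-1/2}\mbf I\end{bmatrix},\qquad
\mbf G:=\begin{bmatrix}\mbf E\\ \sqrt a\,\mbf W\end{bmatrix},\qquad
\mbf T:=\begin{bmatrix}a^{-1}\mbf I&\mbf 0\\ \mbf 0&\mbf 0\end{bmatrix}+\mbf G\mbf G\tr .
\]
Multiplying out shows that $\mbf K=a^{-1}\mbf I+\mbf J\mbf Z\tr\mbf Z$ and $\mbf T=a^{-1}\mbf I+\mbf Z\mbf J\mbf Z\tr$. Thus $\mbf Z\mbf K=\mbf T\mbf Z$, and the right side of~\eqref{eq:res} equals $a\tau\mbf J\mbf Z\tr(\mbf T+\tau\mbf I)^{-1}\mbf Z\mbf z_0$. The first block row reads
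\begin{equation}\label{eq:sym}
(1+a\tau)\mbf g(\tau)-\gm=a\tau\,\mbf G\tr(\mbf T+\tau\mbf I)^{-1}\mbf Z\mbf z_0 .
\end{equation}

\textbf{Step c). }We bound $\mbf T$ from below. For $\mbf z=(\mbf x,\mbf e)$ and $\mbf w:=\mbf E\mbf x+\sqrt a\,\mbf W\tr\mbf e$, we have $\mbf z\tr\mbf T\mbf z=\|\mbf x\|^2/a+\|\mbf w\|^2$. Take $\mbf g\in\mathcal X$ with $\mbf D\mbf g=\mbf e$ and $\|\mbf F\mbf g\|^2\le\rho\|\mbf e\|^2$. Then
\[
\mbf g\tr\mbf w-(\mbf E\mbf g)\tr\mbf x=\frac{\sqrt\gamma}{\sigma}\|\mbf e\|^2,\qquad
\|\mbf g\|^2+a\|\mbf E\mbf g\|^2=\frac{\|\mbf F\mbf g\|^2+q\|\mbf e\|^2}{\sigma^2}\le\frac{\rho+q}{\sigma^2}\|\mbf e\|^2 .
\]
The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:coercive}
\|\mbf e\|^2\le b\,\mbf z\tr\mbf T\mbf z .
\end{equation}
Adding $\|\mbf x\|^2\le a\,\mbf z\tr\mbf T\mbf z$ gives $(\kappa-1)\mbf T\succeq\mbf I$.

\textbf{Step d). }Define
\[
\bm\Theta:=(\kappa-1)\mbf T-\mbf I\succeq0,\qquad\mbf V:=\mbf G\tr\mbf T^{-1/2},\qquad\bm\xi:=\frac{a}{\kappa-1}\mbf T^{-1/2}\mbf Z\mbf z_0 .
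\]
Then $\varphi_s(\bm\Theta)=(\kappa-1)\tau\mbf T(\mbf T+\tau\mbf I)^{-1}$, so~\eqref{eq:sym} is~\eqref{eq:rep}. From $\mbf G\mbf G\tr\preceq\mbf T$ we get $\|\mbf V\|\le1$. By~\eqref{eq:coercive}, the second block row of $\mbf T^{-1/2}$ has norm at most $\sqrt b$, and by symmetry so does its second block column. Since $\mbf Z\mbf z_0=\mbf G\gm+(\mbf 0,\bm\mu/\sqrt{a\gamma\lambda_g})$, inequality~\eqref{eq:mu} gives
\[
(\kappa-1)\|\bm\xi\|\le a\|\gm\|+\frac{\sqrt b\,\|\bm\mu\|}{\sigma\sqrt\gamma}\le(a+b)\Gamma .\qedhere
\]
\end{proof}

\subsection{Extrapolation coefficients}

\begin{lemma}\label{lem:coef}
For all $\kappa>1$, $L\ge1$ and $\omega\ge0$, the numbers~\eqref{eq:beta} satisfy
\[
\sum_{|j|\le k}|\beta_j|s_j\le C\kappa e^{(1-\theta)L},\qquad
\Big|\sum_{|j|\le k}\beta_j-1\Big|+\Big|\sum_{|j|\le k}\beta_j\varphi_{s_j}(\omega)\Big|\le C\kappa e^{-\theta L}.
\]
\end{lemma}

\begin{proof}
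Let $\chi(\zeta):=e^{-\cosh(\zeta/2)}$ and $\Lambda:=\sin\psi\,\sinh(\eta\psi)/\chi(\mathrm i\psi)$. Since $\eta\psi=(1-\theta)L$ and $\chi(\mathrm i\psi)\ge1/e$,
\begin{equation}\label{eq:Lambda}
\Lambda/\sinh L\le e^{1-\theta L}.
\end{equation}
On $|\operatorname{Im}\zeta|\le3\pi/4$ we have $|\chi(\zeta)|\le\exp\big(-\cos(3\pi/8)\cosh(\operatorname{Re}\zeta/2)\big)$. On $|\operatorname{Im}\zeta|\ge\pi/2$ we have $|\sin\eta\zeta|\ge\sinh L$. We will apply the residue theorem in horizontal strips, closed by vertical segments midway between consecutive points $\zeta_j$. On these segments $|\sin\eta\zeta|\ge1$, so the decay of $\chi$ makes their contribution vanish in the limit.

\textbf{Step a). }For real $\zeta$, we have $\cosh^2\zeta-\cos^2\psi\ge\zeta^2+\sin^2\psi$ and $\chi(\zeta)\cosh^3\zeta\le C\chi(\zeta)^{1/2}$. Hence
\[
|\beta_j|s_j\le C\kappa\,\chi(\zeta_j)^{1/2}\,\sinh(\eta\psi)\,\frac{\sin\psi}{\eta(\zeta_j^2+\sin^2\psi)} .
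\]
The last fraction sums over $j\in\mathbb Z$ to $\coth(\eta\sin\psi)$. This is at most $\frac\pi2\coth(\eta\psi)$, by concavity of $\tanh$ and $\sin\psi\ge2\psi/\pi$. Therefore $\sum_j|\beta_j|s_j\le C\kappa\cosh(\eta\psi)$, which proves the first claim.

For $|j|>k$ we have $|\zeta_j|>2\log(4L)$, so $\chi(\zeta_j)^{1/2}\le e^{-L}$. It follows that $\sum_{|j|>k}|\beta_j|s_j\le C\kappa e^{-\theta L}$. Both $1$ and $\varphi_{s_j}(\omega)$ lie in $[0,s_j]$, so it suffices to prove the second claim with sums over all $j\in\mathbb Z$.

\textbf{Step b). }In the strip $|\operatorname{Im}\zeta|\le\pi/2$, consider
\[
\frac{\Lambda\,\chi(\zeta)\cosh\zeta}{(\cosh^2\zeta-\cos^2\psi)\sin\eta\zeta}.
\]
Its poles are the points $\zeta_j$, with residues $\beta_j$, and $\pm\mathrm i\psi$, each with residue $-1/2$. At a boundary point $\zeta=x\pm\mathrm i\pi/2$,
\[
\Big|\frac{\cosh\zeta}{\cosh^2\zeta-\cos^2\psi}\Big|=\frac{|\sinh x|}{\sinh^2x+1/\kappa}\le\frac{\sqrt\kappa}2 .
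\]
Thus $|\sum_j\beta_j-1|\le C\sqrt\kappa\,\Lambda/\sinh L$.

\textbf{Step c). }By continuity we may take $\omega=\kappa\sinh^2x$ with $x>0$. In the strip $|\operatorname{Im}\zeta|\le3\pi/4$, consider
\[
H(\zeta):=\frac{\chi(\zeta)\cosh\zeta\,\cosh^2x}{(\cosh^2\zeta+\sinh^2x)\sin\eta\zeta}.
\]
By direct substitution,
\[
\beta_j\varphi_{s_j}(\omega)=\Lambda\,\frac{1+\omega}{\cosh^2x}\operatorname*{Res}_{\zeta_j}H,\qquad\frac{1+\omega}{\cosh^2x}\le\kappa .
\]
The remaining poles are the four simple poles $\pm x\pm\mathrm i\pi/2$. At each of them $|\sinh\zeta|=\cosh x$, so the residue has modulus
\[
\frac{|\chi(\zeta)|\cosh x}{2|\sin\eta\zeta|}\le\frac C{\sinh L}.
\]
On the boundary of the strip, $\cosh2\zeta$ is purely imaginary. Hence
\[
|\cosh^2\zeta+\sinh^2x|=\tfrac12|\cosh2\zeta+\cosh2x|\ge\tfrac12\cosh^2x,
\]
and the boundary integral is at most $C/\sinh L$ in modulus. Thus $|\sum_j\beta_j\varphi_{s_j}(\omega)|\le C\kappa\Lambda/\sinh L$. Together with Step b) and~\eqref{eq:Lambda}, this proves the second claim.
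\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

At $\tau=1$, Lemma~\ref{lem:rep} gives $(1+a)\|\mbf g^*-\gm\|\le(a+\kappa-1)\Gamma$. Since $a\le\kappa-1$, part a) follows.

For b), note that $\beta_j,s_j,\tau_j$ are even in $j$. By~\eqref{eq:ghat} and~\eqref{eq:rep},
\[
\hat{\mbf g}-\gm=\Big(\sum_{|j|\le k}\beta_j-1\Big)\gm
+\mbf V\Big(\sum_{|j|\le k}\beta_j\varphi_{s_j}(\bm\Theta)\Big)\bm\xi
+\sum_{|j|\le k}(1+a\tau_j)\beta_j\big(\tilde{\mbf g}_{|j|}-\mbf g(\tau_j)\big).
\]
Lemma~\ref{lem:coef} and the spectral theorem bound the first two terms by $C\kappa\Gamma e^{-\theta L}$. Since $1+a\tau_j\le s_j$, the third is at most $C\kappa\delta e^{(1-\theta)L}$. This proves~\eqref{eq:main}, and~\eqref{eq:holder} follows by substitution.\hfill$\qedsymbol$

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We construct a scalar function that is small for $s\ge\kappa_0$ and large at $s=1$. We then realize it as one component of the solution of a control problem, and reflect that component.

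\subsection{A scalar function}

Let $L:=\log(\Gamma/\delta)\ge0$, $\eta:=2L/\pi$ and $\psi_0:=\arccos\kappa_0^{-1/2}$. The map $\zeta\mapsto\kappa_0\cosh^2\zeta$ sends the strip $|\operatorname{Im}\zeta|<\pi/2$ onto $\mathbb C\setminus(-\infty,0]$, and identifies only $\zeta$ with $-\zeta$. Hence
\[
\Phi(\kappa_0\cosh^2\zeta):=\frac{\delta}{7\sqrt{\kappa_0}}\cos(\eta\zeta)\,e^{-\zeta^2}
\]
defines a bounded analytic function on the slit plane. It is real on the positive axis, continuous up to each side of the slit, and tends to zero at infinity. Taking $\zeta$ real and $\zeta=\mathrm i\psi_0$, respectively, we obtain
\[
|\Phi(s)|\le\delta/7\quad(s\ge\kappa_0),\qquad
\Phi(1)\ge\frac{\delta e^{\eta\psi_0}}{14\sqrt{\kappa_0}}=\frac{15}{14}\Delta .
\]
By continuity, $|\Phi|\le\delta/2$ on $[\kappa_1,\infty)$ for some $\kappa_1\in(1,\kappa_0)$.

Cauchy's formula around the slit gives
\[
\Phi(s)=\int_0^\infty\frac{\sqrt{\omega(1+\omega)}}{s+\omega}\,dm(\omega),\qquad
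dm(\omega):=-\frac{\operatorname{Im}\Phi(-\omega+\mathrm i0)}{\pi\sqrt{\omega(1+\omega)}}\,d\omega .
\]
Substitute $\omega=\kappa_0\sinh^2x$, which corresponds to $\zeta=x+\mathrm i\pi/2$. Then $d\omega/\sqrt{\omega(1+\omega)}\le2\sqrt{\kappa_0}\,dx$ and $|\cos\eta\zeta|\le e^L$. The total variation of $m$ is therefore at most
\[
\frac{2\delta e^L}{7\pi}\int_0^\infty e^{\pi^2/4-x^2}dx=\frac{e^{\pi^2/4}}{7\sqrt\pi}\,\Gamma<\Gamma .
\]
For $s\ge1$, the kernel of the integral is bounded by $1$. On bounded intervals it is continuous in $\omega$, uniformly in $s\ge1$. Truncating $m$ and moving its mass to a fine grid thus changes $\Phi$ uniformly little on $[1,\infty)$, and does not increase the total variation. We obtain real numbers $m_i$ and $\omega_i>0$, $i=1,\dots,\ell$, such that $\bar m:=\sum_i|m_i|\in(0,\Gamma)$ and
\begin{equation}\label{eq:Psi}
\Psi(s):=\sum_{i=1}^\ell m_i\frac{\sqrt{\omega_i(1+\omega_i)}}{s+\omega_i}
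\quad\text{satisfies}\quad|\Psi(s)|\le\delta\ \ (s\ge\kappa_1),\qquad\Psi(1)\ge\Delta .
\end{equation}

\subsection{A family of control problems}

Fix $\bm\Omega\in\mathbb R^{\ell\times\ell}$ and $\mbf h\in\mathbb R^\ell$ with $\mbf h\tr(\mbf I+\bm\Omega\bm\Omega\tr)^{-1}\mbf h<\Gamma^2$. We choose $\sigma_1>\sigma$ close to $\sigma$ and $\rho_1<\rho$ close to $\rho$, and afterwards a sufficiently small $\epsilon\in(0,1)$. Consider the system with input $\mbf u_t=(\mbf v_t,\mbf w_t)\in\mathbb R^{2\ell}$ given by
\[
\mbf y_{t+1}=\sqrt{\rho_1}\,\mbf v_{t-1}-\epsilon\,\bm\Omega\mbf w_t .
\]
With the state $(\mbf v_{t-1},\mbf y_t)$ it is controllable and observable, has a nilpotent state matrix, and has order $n=2\ell$. Take $M=n$, $N=2$, $\bar{\mbf Q}=\mbf I$, $\bar{\mbf R}=\operatorname{diag}(\mbf I,\epsilon^2\mbf I)$ and $\mbf r=\mbf 0$. Number the positions of a window by $-M,\dots,N-1$. Let $\mbf d$ be the feasible past whose only nonzero entry is $\mbf v_{-1}=\sigma_1\mbf h/\sqrt{\rho_1}$.

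\textbf{Step a). }The offline trajectory is zero except for $2\ell$ bursts. For each standard basis vector $\mbf e_i$, there is one burst of each of two types, around its own reference time $t$:
\begin{align*}
\text{type 1:}&\quad\mbf v_{t-1}=\frac{\sigma_1}{\epsilon\sqrt{\rho_1}}\mbf e_i,\quad\mbf y_{t+1}=\frac{\sigma_1}\epsilon\mbf e_i;&
\text{type 2:}&\quad\mbf v_{t-1}=\frac{\sigma_1}{\sqrt{\rho_1}}\bm\Omega\mbf e_i,\quad\mbf w_t=\frac{\sigma_1}\epsilon\mbf e_i .
\end{align*}
Both obey the dynamics. Separate the bursts from one another, and from the ends of the record, by $M+N+n$ zero samples. In the input Hankel matrix of that depth, the type 1 columns span the $\mbf v$ coordinates. The type 2 columns then supply the $\mbf w$ coordinates. So the input is persistently exciting of order $M+N+n$.

For $o=-M-1,\dots,N$, group the $2\ell$ columns of depth $M+N$ in which a reference time has position $o$. Let $\mbf g',\mbf g''\in\mathbb R^\ell$ be their coefficients, for types 1 and 2. This group produces
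\begin{equation}\label{eq:block}
\mbf v_{o-1}=\frac{\sigma_1}{\sqrt{\rho_1}}\Big(\frac{\mbf g'}\epsilon+\bm\Omega\mbf g''\Big),\qquad
\mbf w_o=\frac{\sigma_1}\epsilon\mbf g'',\qquad\mbf y_{o+1}=\frac{\sigma_1}\epsilon\mbf g',
\end{equation}
as far as these positions lie in the window, and nothing else. Different groups affect disjoint rows, and all other columns vanish. Hence~\eqref{eq:original}, \eqref{eq:approx} and $\mathcal X$ split over $o$.

\textbf{Step b). }We check Assumption~\ref{as:main}~a) in each group. The rows of $\mbf v$ and $\mbf y$ carry weight at least $\min\{1,q\}$. For $o=-M-1$ and $o=N$, only one such block row is present. Its singular values tend to infinity as $\epsilon\to0$, so the bound holds on its row space.

In every other group, $\mbf w_o$ is present and contributes at least $\sigma_1^2\|\mbf g''\|^2$ once $\epsilon^2\le q$. At least one of $\mbf v_{o-1},\mbf y_{o+1}$ is present as well. If a unit vector $(\mbf g',\mbf g'')$ gave a value below $\sigma^2$, that row would force $\|\mbf g'\|=O(\epsilon)$. Then $\sigma_1^2\|\mbf g''\|^2>\sigma^2$ for small $\epsilon$, a contradiction.

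For Assumption~\ref{as:main}~b), continue a feasible past $\mbf e$ by zero inputs. By the fundamental lemma, this trajectory is produced by some $\mbf g$. Its cost is
\[
\|\sqrt{\rho_1}\,\mbf v_{-2}-\epsilon\bm\Omega\mbf w_{-1}\|^2+\rho_1\|\mbf v_{-1}\|^2\le(\rho_1+\epsilon^2\|\bm\Omega\|^2)\|\mbf e\|^2\le\rho\|\mbf e\|^2 .
\]

\textbf{Step c). }The solutions vanish outside the group $o=0$. There, with $\alpha:=\lambda_g'/\sigma_1^2$ and $\mbf x:=\mbf g'/\epsilon$, the objective~\eqref{eq:approx} divided by $\sigma_1^2$ is
\[
(1+\alpha\epsilon^2)\|\mbf x\|^2+(1+\alpha)\|\mbf g''\|^2+\frac{\lambda_u'}{\rho_1}\|\mbf x+\bm\Omega\mbf g''-\mbf h\|^2 .
\]
Setting the gradient to zero gives
\begin{equation}\label{eq:sol}
\mbf g''=\bm\Omega\tr(s\mbf I+\bm\Omega\bm\Omega\tr)^{-1}\mbf h,\qquad
\mbf x=\frac{1+\alpha}{1+\alpha\epsilon^2}(s\mbf I+\bm\Omega\bm\Omega\tr)^{-1}\mbf h,
\end{equation}
where
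\[
s:=(1+\alpha)\Big(\frac1{1+\alpha\epsilon^2}+\frac{\rho_1}{\lambda_u'}\Big).
\]
The vector $\gm$ is given by~\eqref{eq:sol} with $\alpha=0$ and $s=1$. It satisfies
\[
\|\gm\|^2\le\|\mbf F\gm\|^2/\sigma_1^2=\mbf h\tr(\mbf I+\bm\Omega\bm\Omega\tr)^{-1}\mbf h<\Gamma^2,
\]
so Assumption~\ref{as:main}~c) holds when $\sigma_1$ is close to $\sigma$. This establishes part a) of the theorem for the family.

The number $s$ increases with $\lambda_g'$ and decreases with $\lambda_u'$. Its minimum $s_*$ over admissible weights is thus attained at the nominal weights. Moreover,
\begin{equation}\label{eq:sstar}
s_*\to(1+\lambda_g/\sigma^2)(1+\rho/\lambda)\ge\kappa_0\qquad\text{as }(\sigma_1,\rho_1,\epsilon)\to(\sigma,\rho,0).
\end{equation}

\subsection{The two problems}

With the numbers in~\eqref{eq:Psi}, set
\[
\bm\Omega:=\operatorname{diag}(\sqrt{\omega_i}),\qquad
h_i:=\sqrt{(1+\omega_i)|m_i|\bar m},\qquad
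\nu_i:=\operatorname{sign}(m_i)\sqrt{|m_i|/\bar m}.
\]
Then $\|\bm\nu\|=1$ and $\mbf h\tr(\mbf I+\bm\Omega\bm\Omega\tr)^{-1}\mbf h=\bar m^2<\Gamma^2$. By~\eqref{eq:sol}, $\bm\nu\tr\mbf g''=\Psi(s)$.

The first problem uses $\bm\Omega$, and the second uses $\bm\Omega(\mbf I-2\bm\nu\bm\nu\tr)$. Both use the same $\mbf h,\sigma_1,\rho_1,\epsilon$, chosen by~\eqref{eq:sstar} so that also $s_*\ge\kappa_1$. The product $\bm\Omega\bm\Omega\tr$ is the same for both. By~\eqref{eq:sol}, their solutions have equal parts $\mbf g'$, while their parts $\mbf g''$ differ by $2\Psi(s)\bm\nu$.

For admissible weights we have $s\ge\kappa_1$, so~\eqref{eq:Psi} proves b). At $s=1$ it proves the first claim of c). The first optimal input is $(\mbf 0,\sigma_1\mbf g''/\epsilon)$ by~\eqref{eq:block}. The two inputs thus differ by $2\sigma_1\Psi(1)\ge2\sigma\Delta$ in the norm $\|\cdot\|_{\bar{\mbf R}}$.

For the last assertion, take $\ell=1$, $\bm\Omega=1$ and $\mbf h=\Gamma$. By~\eqref{eq:sol},
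\[
\|\mbf g^*-\gm\|\ge\Big(\frac12-\frac1{s_*+1}\Big)\Gamma=\frac{s_*-1}{2(s_*+1)}\Gamma,
\]
and~\eqref{eq:sstar} completes the proof.\hfill$\qedsymbol$

\section{Proof of Corollary~\ref{cor:noise}}\label{app:noise}

Let $\lambda_g=1/\lambda\to0$. The implied constants below depend only on the exact problem and on $q,\sigma,\rho,\Gamma$. Fix $\tau\ge1$, write $\lambda_g',\lambda'$ for the weights~\eqref{eq:curve}, and put $\mbf g:=\mbf g(\tau)$ and $\bm\mu':=\lambda'(\mbf D\mbf g-\mbf d)\in\Ran\mbf D$.

Lemma~\ref{lem:rep} gives $\|\mbf g\|\le s\Gamma/(1+a\tau)\le(\kappa-1)\Gamma/a=O(1)$. Comparing the objective at $\mbf g$ and at $\gm$ gives $\|\mbf F\mbf g-\mbf f\|^2\le(\sigma^2+\lambda_g')\Gamma^2$. The normal equations
\[
\mbf F\tr(\mbf F\mbf g-\mbf f)+\mbf D\tr\bm\mu'+\lambda_g'\mbf g=\mbf 0
\]
then give $\|\bm\mu'\|=O(1+\lambda_g')$, because $\mbf D\tr$ is injective on $\Ran\mbf D$.

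Mark perturbed quantities by tildes, and let $\tilde{\mbf M}:=\tilde{\mbf F}\tr\tilde{\mbf F}+\lambda'\tilde{\mbf D}\tr\tilde{\mbf D}+\lambda_g'\mbf I$. Subtracting the two sets of normal equations yields
\[
\tilde{\mbf M}(\mbf g-\tilde{\mbf g})=\tilde{\mbf F}\tr(\tilde{\mbf F}-\mbf F)\mbf g
+\lambda'\tilde{\mbf D}\tr\big((\tilde{\mbf D}-\mbf D)\mbf g-\tilde{\mbf d}+\mbf d\big)
+(\tilde{\mbf F}-\mbf F)\tr(\mbf F\mbf g-\mbf f)+(\tilde{\mbf D}-\mbf D)\tr\bm\mu' .
\]
From the definition of $\tilde{\mbf M}$,
\[
\|\tilde{\mbf M}^{-1}\tilde{\mbf F}\tr\|\le\frac1{\sqrt{\lambda_g'}},\qquad
\|\lambda'\tilde{\mbf M}^{-1}\tilde{\mbf D}\tr\|\le\sqrt{\frac{\lambda'}{\lambda_g'}},\qquad
\|\tilde{\mbf M}^{-1}\|\le\frac1{\lambda_g'} .
\]
Since $\lambda_g'\ge\lambda_g$ and $\lambda'\le1/\lambda_g$, we obtain $\|\mbf g-\tilde{\mbf g}\|=O(\varepsilon/\lambda_g)$, uniformly in $\tau$.

For $\lambda_g=L^{-2}$, Theorem~\ref{thm:upper} therefore applies with $\delta=O(\varepsilon L^2)$. Also $\kappa-1=O(L^{-2})$, so $(1-\theta)L=O(1)$. The right side of~\eqref{eq:main} is then $O(e^{-L}+\varepsilon L^2)=O(\varepsilon L^2)$.\hfill$\qedsymbol$

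\end{document}
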